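# Globally optimal relaxation labeling with hidden objects and asymmetric compatibilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

With symmetric compatibilities, a relaxation labeling process climbs the average local consistency and may stop at a poor local maximum. We prove that asymmetric compatibilities and hidden objects remove this limitation. We give one local rule that extends any labeling problem by hidden objects and assigns new, constant compatibilities. The rule uses neither the size of the problem nor the identity of its objects. From almost every initial labeling of the extended problem, the standard (unnormalized) continuous-time process drives the original objects to an unambiguous labeling with the largest average local consistency among all unambiguous labelings. This is a deterministic counterpart of the Geman–Geman theorem on stochastic relaxation, with pointwise convergence and no external schedule. For a fixed number of labels and a random start with bounded log-odds, the settling time is, with high probability, at most exponential in the number of objects and polynomial in the total compatibility and the inverse optimality gap. The hidden objects oscillate forever, and their coefficients obey exact linear relations. We also show that no local rule gives such a guarantee with symmetric compatibilities that are free of self-compatibilities and ties.

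*Keywords:* Relaxation labeling processes; Replicator equations; Global optimization; Asymmetric compatibilities; Almost everywhere convergence

## 1. Introduction

Relaxation labeling was introduced to obtain a good interpretation of a whole scene from identical processors that communicate only with their neighbors [1]. Its theory, however, is local. For symmetric compatibilities the process increases the average local consistency, and every strictly consistent labeling attracts it, whatever its quality [2,3]. Torsello and Pelillo [4] established these facts for two continuous-time models. They also showed that local attraction survives without symmetry, a case in which they found no Liapunov function. This leaves open whether a process of this kind can be guaranteed to find the best labeling, and whether anything is gained by giving up symmetry.

The classical global guarantee is stochastic. Geman and Geman [5] proved that the distribution of their process concentrates on the optimal labelings. This requires a steady supply of random numbers and a cooling schedule adapted to the problem.

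For deterministic networks of identical units the classical results are negative. Collin et al. [6] and Pinkas and Dechter [7] showed that no such network solves every constraint satisfaction problem, or minimizes every energy, from every initial state. Analog solvers based on growing clause weights [8,9] or on mismatched oscillators [10] perform well in experiments, but we know of no proof that they succeed from almost every initial state. Hopfield networks and replicator equations can simulate general computations [11,12], provided that the initial state is prepared. Recent constructions of globally convergent game dynamics [13,14] are centralized, and they seek an equilibrium rather than an optimum.

Here we obtain a global guarantee for the standard model of Ref. [4], with its equations unchanged. For a fixed number of labels, we add a bounded number of hidden objects for each object and each pair of neighbors. The new coefficients are affine functions of the original coefficients nearby. From almost every initial labeling of the original and hidden objects together, the original objects converge to an optimal unambiguous labeling. No unit is distinguished, no signal is global, and no parameter depends on the number of objects. The symmetric initial states behind the impossibility results lie in the exceptional null set. To our knowledge, this is the first such guarantee for a deterministic, local and uniform relaxation network.

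The theorem concerns what relaxation can achieve in principle. The search is essentially exhaustive, and our bound on its duration is exponential, as one expects for an NP-hard problem. Oscillators propose labelings, local exchanges compare each proposal with the stored labeling, and better proposals are copied. The main obstacle is that the stored labeling might remain undecided at every critical moment. We exclude this by a volume estimate, which takes the place of a Liapunov function.

Several ingredients have known sources:

- Representing nonlinear functions by additional species goes back to Brenig and Goriely [15].
- Incommensurate oscillators were proposed as a substitute for noise by Mostafa et al. [10].
- The exchange rule is a smooth form of sign-based consensus [16].
- Volume expansion underlies Rantzer's dual Liapunov theorem [17], and was applied to learning in games by Cheung and Piliouras [18].

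Section 2 fixes the terminology, and Section 3 defines the extended process. Section 4 states the results, first for symmetric and then for asymmetric compatibilities. Section 5 proves the convergence theorem, and Section 6 discusses its limits.

## 2. Consistency and optimality

Consider $n$ objects, $m\ge2$ labels, and non-negative compatibility coefficients $R=\{r_{ij}(\lambda,\mu)\}$. Two distinct objects are *neighbors* if $r_{ij}$ or $r_{ji}$ is not identically zero. A labeling $p$ gives each object $i$ a probability vector $p_i$, whose entries are called confidences. It is *unambiguous* if all confidences are 0 or 1, and *strictly ambiguous* if all are positive. The supports and the average local consistency are

$$q_i(\lambda)=\sum_{j,\mu}r_{ij}(\lambda,\mu)\,p_j(\mu),\qquad A(p)=\sum_{i,\lambda}p_i(\lambda)\,q_i(\lambda).\tag{1}$$

An unambiguous labeling is *strictly consistent* if the label of each object has strictly more support than its other labels. We call it *optimal* if it maximizes $A$ among unambiguous labelings. When the self-compatibilities $r_{ii}$ vanish, $A$ is affine in each $p_i$, so an optimal labeling maximizes $A$ among all labelings.

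The standard model of Ref. [4] is

$$\dot p_i(\lambda)=p_i(\lambda)\Big(q_i(\lambda)-\sum_\mu p_i(\mu)q_i(\mu)\Big).\tag{2}$$

On strictly ambiguous labelings it is equivalent to

$$\frac{d}{dt}\log\frac{p_i(\lambda)}{p_i(\mu)}=q_i(\lambda)-q_i(\mu).\tag{3}$$

For every $R$, symmetric or not, strictly consistent labelings are asymptotically stable for Eq. (2) [4, Theorem 4.4].

We shall call the original objects *visible* and their positions *sites*. A *local extension* is a rule that attaches finitely many *hidden* objects to each site and defines new compatibilities among all the objects. The objects at a site, and their supports, may depend only on the part of the problem within a fixed distance of that site. They may not depend on $n$ or on the numbering of the sites. Hidden objects have their own label sets, which could be made equal in size by duplicating labels.

A local extension is *complete* if, for every $R$ and almost every initial labeling of the extended problem, the visible part of the solution of Eq. (2) converges to an optimal labeling for $R$.

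## 3. A relaxation process with hidden objects

### 3.1. Units and gates

We use two kinds of hidden objects. A *unit* has labels 0 and 1 and is described by its log-odds $X=\log(p(1)/p(0))$. We write

$$y(X)=p(1)-p(0)=\tanh(X/2).$$

A *gate* has an exponent $\gamma\in[0,1]$, a clock $\ell$, and inputs $Z_1,\dots,Z_d$, where $d\ge0$. The clock is a unit, and the inputs are linear combinations of log-odds of units. The gate has labels $\star,0,1,\dots,d$, and its *output* is the confidence of $\star$.

**Lemma 3.1.** *Prescribe for each unit an equation $\dot X=F_X$, where $F_X$ is affine in the confidences of the units and the outputs of the gates. There are constant non-negative compatibilities for which every strictly ambiguous solution of Eq. (2) obeys these equations, and each gate has output*

$$G_\gamma(Z_1,\dots,Z_d)=\Big[1+e^{\gamma\ell}\Big(\kappa_0+\sum_{a=1}^d\kappa_ae^{-Z_a}\Big)\Big]^{-1}.\tag{4}$$

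*The positive constants $\kappa_a$ are determined by the initial labeling.*

**Proof.** Give a unit the supports $q(0)=0$ and $q(1)=F_X$. Extend $X\mapsto F_X$ linearly, and give a gate the supports

$$q(\star)=0,\qquad q(0)=\gamma F_\ell,\qquad q(a)=\gamma F_\ell-F_{Z_a}.$$

By Eq. (3), the quantities

$$\log\kappa_0=\log\frac{p(0)}{p(\star)}-\gamma\ell,\qquad \log\kappa_a=\log\frac{p(a)}{p(\star)}-\gamma\ell+Z_a\tag{5}$$

are conserved, which gives Eq. (4).

All these supports are affine in the confidences. Since the confidences of an object sum to one, the supports have the form (1). Adding a constant to a block $r_{ij}$ does not change Eq. (3), so the coefficients can be made non-negative. □

We have no control over the constants $\kappa_a$, which differ from gate to gate. The network must therefore work without calibration.

### 3.2. The extended network

Attach $\lceil\log_2m\rceil$ *bits* to each site, and give the labels distinct codewords $c(\lambda)$ with entries $\pm1$. Let $N$ be the total number of bits. Two distinct bits are adjacent, written $j\sim k$, if their sites are equal or are neighbors.

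A *pattern* $P$ prescribes a sign $\sigma_j$ for each bit $j$ in some set; we write $j\in P$ for these bits. We use three families of patterns:

- "site $i$ carries $c(\lambda)$", with weight 1;
- the same pattern, with weight $r_{ii}(\lambda,\lambda)$;
- "site $i$ carries $c(\lambda)$ and its neighbor $j$ carries $c(\mu)$", with weight $r_{ij}(\lambda,\mu)$.

Each is assigned to the first bit $k$ of site $i$, written $P\to k$. For $s\in\{\pm1\}^N$ put

$$f(s)=\sum_Pw_P\,[\,s\text{ matches }P\,],\tag{6}$$

where $w_P$ is the weight of $P$. If $s$ encodes a labeling $p$, then $f(s)=n+A(p)$. Replacing an invalid word by a codeword increases $f$ by at least 1. Hence the maximizers of $f$ are exactly the codes of the optimal labelings.

Each bit $k$ has seven units: a clock $\ell_k$, a threshold $\theta_k$, a reference level $L_k$, an oscillator $(u_k,v_k)$, a memory $x_k$, and a comparator $z_k$. Each pattern has two units $a_P$ and $b_P$. Every occurrence of $G$ in the definitions below denotes a separate gate, which uses the clock of the bit $k$ concerned.

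For $X=L$ and for $X=z$, each ordered pair $(k,j)$ of adjacent bits has a gate with input $X_j-X_k$. We write $\Phi^\gamma_{kj}(X)$ for its output minus the output of the gate of $(j,k)$, where $\gamma$ is their common exponent. Thus $\Phi^\gamma_{kj}=-\Phi^\gamma_{jk}$ exactly.

The first units generate slowly growing quantities:

$$\dot\ell_k=\frac1{1+e^{\ell_k}},\qquad \dot\theta_k=G_{19/20}(),\qquad \dot L_k=G_{9/10}()+\sum_{j\sim k}\Phi^0_{kj}(L).\tag{7}$$

The signs of the $u_k$ form the current proposal:

$$\dot u_k=-y(v_k)+G_{1/20}(u_k),\qquad \dot v_k=y(u_k).\tag{8}$$

For $P\to k$, the unit $b_P$ moves toward $L_k$ if the memory matches $P$, and toward zero otherwise:

$$\dot b_P=G_{3/5}\big(L_k-b_P,\,(\sigma_jx_j)_{j\in P}\big)-\sum_{j\in P}G_{3/5}(b_P,-\sigma_jx_j).\tag{9}$$

The unit $a_P$ obeys the same equation with $(a_P,u)$ in place of $(b_P,x)$. The comparators spread the resulting differences over the network:

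$$\dot z_k=\sum_{P\to k}w_P(\dot a_P-\dot b_P)+\sum_{j\sim k}\Phi^{3/5}_{kj}(z).\tag{10}$$

Here $\dot a_P$ and $\dot b_P$ stand for the combinations of gate outputs already defined. Finally, the memory reinforces its own sign, and is pushed toward the proposal when the comparator exceeds the threshold:

$$\dot x_k=g_k+\Pi_k^+-\Pi_k^-,\tag{11}$$

$$g_k=G_{1/10}(x_k)-G_{1/10}(-x_k),\qquad \Pi_k^\pm=G_0(\pm u_k,\ \theta_k\mp x_k,\ z_k-\theta_k).$$

The visible object at site $i$ receives the supports

$$q_i(\lambda)=\sum_{k\text{ at site }i}c_k(\lambda)\,y(x_k).\tag{12}$$

By Lemma 3.1, this system is Eq. (2) for a constant, non-negative, asymmetric matrix $\widehat R$. Objects interact only if their sites are at distance at most two. The original coefficients enter only through the weights in Eq. (10). Thus $R\mapsto\widehat R$ is a local extension.

## 4. The global behavior of local extensions

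### 4.1. Symmetric compatibilities

We first record what cannot be achieved, using the covering argument of Angluin [19] (see also Refs. [6,7]). The *ring problem* of length $n$ has two labels and $r_{i,i\pm1}(\lambda,\mu)=[\lambda\ne\mu]$, with indices modulo $n$ and all other coefficients zero. A matrix has *no ties* if, at every unambiguous labeling, each object has a unique label of largest support.

**Proposition 4.1.** *Fix a local extension, and let $n$ be odd and sufficiently large.*

*(a) On the extended ring of length $2n$, some strictly ambiguous initial labelings do not lead to an optimal visible labeling.*

*(b) If the extension is complete, the extended ring of length $n$ has no strictly consistent labeling.*

*(c) If the matrix of the extended ring of length $n$ is symmetric, with no self-compatibilities and no ties, the extension is not complete.*

**Proof.** All sufficiently long extended rings repeat the same cell. On the ring of length $2n$, the labelings of period $n$ form an invariant set. The optimal visible labelings alternate, so they do not have period $n$. This proves (a).

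Repeating a labeling of the shorter ring twice preserves all supports. A strictly consistent labeling of the shorter ring therefore gives a strictly consistent labeling of the longer one, with non-optimal visible part. It attracts an open set, which proves (b).

Under the assumptions of (c), changing the label of one object from $\lambda$ to $\mu$ changes the average local consistency of the extended problem by $2(q_i(\mu)-q_i(\lambda))$. An unambiguous maximizer is then strictly consistent, and (b) applies. □

### 4.2. Asymmetric compatibilities

Let $\Delta$ be the difference between the two largest distinct values of $A$ on unambiguous labelings, with $\Delta=1$ if there is only one value. Put

$$S=n+\frac1\Delta+\sum_{i,j,\lambda,\mu}r_{ij}(\lambda,\mu).$$

For convenience, the process starts at time $t=1$. The following is our main result.

**Theorem 4.2.** *Let $R$ be any non-negative compatibility matrix, and run the standard model (2) with the matrix $\widehat R$ of Section 3.*

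*(a) From almost every initial labeling, the visible objects converge to an optimal labeling for $R$. That is, the extension is complete.*

*(b) For every $\Lambda\ge1$ there is a constant $C=C(m,\Lambda)$ with the following property. Let the initial log-odds of all labels, relative to the first label of their object, be independent and uniform in $[-\Lambda,\Lambda]$. If $T\ge C(2^nS)^C$, then with probability at least $1-T^{-1/200}$ there is an optimal labeling $(\lambda_i)$ such that*

$$p_i(\lambda_i)\ge1-e^{-t/2}\qquad\text{for all visible }i\text{ and all }t\ge CT.$$

The proof is given in Section 5. Two special cases are worth noting.

If $r_{ij}$ is the indicator of the pairs allowed by a constraint, the visible objects converge to a labeling that satisfies as many constraints as possible. In particular, they reach a solution whenever one exists.

For the clique problem considered in Ref. [4], use one object per vertex, with labels 0 and 1. Put $r_{ii}(1,1)=1$, put $r_{ij}(\lambda,\mu)=1-\lambda\mu$ for distinct non-adjacent vertices, and let all other coefficients vanish. The limit is then a maximum clique.

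The same construction also gives a global version of the local convergence theorem of Ref. [4].

**Corollary 4.3.** *There is a local extension with the following property. If $R$, symmetric or not, has a strictly consistent labeling, then from almost every initial labeling the visible objects converge to one under Eq. (2).*

**Proof.** Keep the first family of patterns. Replace the other two by patterns of weight 1, one for each assignment of labels to a site $i$ and its neighbors under which the label of $i$ has strictly the largest support. If strictly consistent labelings exist, their codes are exactly the maximizers of $f$.

Section 5 uses only the form (6) of $f$ and the fact that its maximizers consist of codewords. For part (a), its constants may depend on the number and size of the patterns. The proof therefore applies to this $f$. □

## 5. Proof of the convergence theorem

Part (a) follows from part (b) by letting $T\to\infty$ for each integer $\Lambda$. Different components of the neighborhood graph evolve independently, so we may treat one component and take a union bound at the end.

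### 5.1. Conventions and elementary bounds

The letters $c,C$ denote positive constants depending only on $m$ and $\Lambda$, as do the constants in $O(\cdot)$. The letter $M$ denotes a quantity bounded by $CS^C\log(t+1)$. All of these may change from line to line. The hypothesis on $T$ ensures that each of the finitely many quantities $M$ below is at most $t^{1/100}$ for $t\ge T/2$. Every non-maximal value of $f$ is at most $\max f-1/S$.

As coordinates of the initial labeling we may use the log-odds of the units and visible objects, together with the numbers $\log\kappa_a$. By Eq. (5), this change of coordinates has determinant $\pm1$, and the new coordinates lie in $[-C,C]$. There are at most $M$ of them. Fubini's theorem gives the following rule.

> (F) Choose some of these coordinates. If all sections of an event along the chosen coordinates have volume at most $V$, then the event has probability at most $e^MV$.

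Eq. (7) gives $e^{\ell_k}+\ell_k=t+O(1)$. Hence $ct\le e^{\ell_k}\le Ct$ and $e^{\ell_k}=t+O(\log(t+1))$. By Eq. (4), every gate satisfies

$$\frac{c\,t^{-\gamma}}{1+\sum_ae^{-Z_a}}\le G_\gamma\le\frac{C\,t^{-\gamma}}{1+\sum_ae^{-Z_a}},\qquad 0\le\frac{\partial G_\gamma}{\partial Z_a}\le G_\gamma\le1.\tag{13}$$

Moreover, $\partial G_0/\partial Z_a\le Ce^{-Z_a}$, and a gate with one input has $\partial G_\gamma/\partial Z\ge c\,t^{-\gamma}e^{-|Z|}$.

It follows that $|g_k|\le Ct^{-1/10}$, and that there is a constant $C_0$ with

$$\operatorname{sign}(x_k)\,g_k\ge c\,t^{-1/10}\qquad\text{whenever }|x_k|\ge C_0.\tag{14}$$

Also, $\Pi_k^\pm\le C/t$ when $\pm x_k\ge\theta_k+\log t$. Integrating Eqs. (7) and (11), we obtain

$$c\,t^{1/20}-C\le\theta_k\le Ct^{1/20},\qquad |x_k|\le Ct^{9/10}.\tag{15}$$

### 5.2. Comparing two labelings

A bar denotes the average over all bits, and $\|\cdot\|$ is the Euclidean norm.

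**Lemma 5.1.** *Suppose that $\dot X_k=h_k+\sum_{j\sim k}\Phi^\gamma_{kj}(Y)$, where $|Y_k-X_k|\le\eta$ for all $k$. Put $d=\|X-\bar X\mathbf 1\|$. Whenever $d\ge C(1+\eta)N^3$,*

$$\dot d\le\|h\|-c\,t^{-\gamma}/\sqrt N.$$

**Proof.** By Eq. (13), $|\Phi^\gamma_{kj}|\le Ct^{-\gamma}$ and

$$(Y_j-Y_k)\,\Phi^\gamma_{kj}(Y)\ge t^{-\gamma}\big(c|Y_j-Y_k|-C\big).$$

Connectedness gives $\sum_{j\sim k}|X_j-X_k|\ge\max X-\min X\ge d/\sqrt N$, where the sum is over all adjacent pairs. Using the antisymmetry of $\Phi$, we find

$$d\,\dot d\le d\,\|h\|-t^{-\gamma}\big(c\,d/\sqrt N-C(1+\eta)N^2\big).$$

The claim follows. □

Apply the lemma to $X=Y=L$, with $\|h\|\le C\sqrt N\,t^{-9/10}$. For $t\ge CN^2$, the deviation $d$ decreases whenever it exceeds $CN^3$. Before that time it is polynomially bounded in $N$. The exchange terms cancel in $\bar L$, so for all $t\ge1$,

$$|L_k-\bar L|\le M,\qquad c\,t^{-9/10}\le\dot{\bar L}\le Ct^{-9/10}.\tag{16}$$

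Thus all bits share a reference level of order $t^{1/10}$, although their gates are uncalibrated.

For $s\in\{\pm1\}^N$, define the mismatch $D(X,s)=\sum_k\min(1,e^{-s_kX_k})$.

**Lemma 5.2.** *Let $t\ge T$ and $I=[t-t^{3/4},t]$. Suppose that $s,s'\in\{\pm1\}^N$ satisfy*

$$\int_I\big(D(x,s)+D(u,s')\big)\le t^{3/5}.$$

*(a) If $f(s')\ge f(s)+1/S$, then $z_k(t)\ge\theta_k(t)$ for all $k$.*

*(b) If $f(s')\le f(s)$, then $\Pi_k^\pm(t)\le t^{-2}$ for all $k$.*

**Proof.** We start with bounds valid at all times. Eqs. (9) and (13) give $-Ce^{b_P}\le\dot b_P\le Ce^{L_k-b_P}$. Integrating the resulting inequalities for $e^{-b_P}$ and $e^{b_P}$ yields

$$-M\le b_P\le\bar L+M.\tag{17}$$

The same holds for $a_P$. Define

$$E_k=\sum_{P\to k}w_P(a_P-b_P),\qquad\zeta_k=z_k-E_k.$$

Then $\dot\zeta_k=\sum_{j\sim k}\Phi^{3/5}_{kj}(z)$, so $\bar\zeta$ is constant and $|\bar\zeta|\le M$. Lemma 5.1 with $h=0$ and $\eta=Mt^{1/10}$ gives $\|\zeta\|\le Mt^{1/10}$ on $[1,t]$.

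Now work on $I$, and put $\varepsilon=t^{-3/5}$. If $s$ matches $P$, Eq. (13) gives

$$\dot b_P\ge c\,\varepsilon\,[\,b_P\le L_k\,]-C\varepsilon D(x,s).$$

The last term has integral $O(1)$. Furthermore, $\varepsilon|I|=t^{3/20}$ is much larger than the range allowed by Eq. (17). Hence $b_P$ is at least $L_k$ at some time in the first half of $I$, and afterwards stays above $\min_IL_k-C$. Since $\bar L$ varies by $O(1)$ on $I$, we have $|b_P-\bar L(t)|\le M$ on the second half.

If $s$ does not match $P$, then instead

$$\dot b_P\le-c\,\varepsilon\,[\,b_P\ge0\,]+C\varepsilon D(x,s),$$

and the same reasoning gives $|b_P|\le M$ on the second half. The corresponding statements hold for $a_P$ and $s'$.

On the second half of $I$, therefore, $E$ is within $M$ of a constant vector $E^*$ with

$$\sum_kE_k^*=\bar L(t)\big(f(s')-f(s)\big).$$

Apply Lemma 5.1 there to $X=\zeta+E^*$ and $Y=z$, with $h=0$ and $\eta=M$. The initial deviation is at most $Mt^{1/10}$, while the available decrease is $c\,t^{3/20}/\sqrt N$. Consequently

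$$\Big|z_k(t)-\frac{\bar L(t)}N\big(f(s')-f(s)\big)\Big|\le M.$$

In case (a), $z_k(t)\ge c\,t^{1/10}/(NS)-M\ge\theta_k(t)$. In case (b), $z_k(t)-\theta_k(t)\le-c\,t^{1/20}$, and Eq. (13) bounds $\Pi_k^\pm$. □

### 5.3. Proposing an optimal labeling

Let $\omega_k=1/\kappa_0$, where $\kappa_0$ belongs to the gate in Eq. (8).

**Lemma 5.3.** *With probability at least $1-1/T$, each $u_k$ has a zero in $[T^{1/5},2T^{1/5}]$, and from that zero on the following hold.*

*(a) The sign of $u_k$ changes at every zero. A zero at time $t$ is followed by the next one after a time $\frac{20}{19}\,\omega_k\,t^{19/20}\,(1+O(t^{-1/20}))$.*

*(b) $|u_k(t)|$ is at least $c$ times the distance from $t$ to the nearest zero.*

**Proof.** Drop the index $k$, put $\alpha=1/20$, and let $G$ be the output of the gate. The function

$$H=2\log\cosh(u/2)+2\log\cosh(v/2)=|u|+|v|+O(1)$$

satisfies $\dot H=G\,y(u)$. In particular, $|\dot H|\le Ct^{-\alpha}$ and $H\le Ct^{1-\alpha}$. Fix large constants $H_0$ and $T_0$.

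*Leaving the center.* The divergence of Eq. (8) is $\partial G/\partial u\ge0$. It is at least $c\,t^{-\alpha}$ on the bounded set $\{H\le2H_0\}$. By Liouville's formula, the initial points $(u,v)$ whose orbits stay in this set during $[T_0,T^{1/10}]$ have area at most $C\exp(-cT^{9/100})$. By (F), with probability at least $1-1/T$, every oscillator has $H\ge2H_0$ at some time in that interval.

*One turn.* Suppose that $t\ge T_0$ and $H\ge H_0$. When $|u|\le H/4$, we have $|\dot u|\ge1/2$, and the sign of $\dot u$ is opposite to that of $v$. When $|u|\ge H/4$, we have $|\dot v|\ge3/4$. The sign of $\dot v$ is always that of $u$.

The orbit therefore circles the origin. A half-turn, between consecutive zeros of $u$, lasts $O(H)$ and changes $H$ by a factor $1+O(t^{-\alpha})$. This gives (b), and shows that $\int e^{-|u|}=O(1)$ on each half-turn.

Since $|\dot v|=1-O(e^{-|u|})$, the duration of a half-turn is the sum of the values of $|v|$ at its ends, up to $O(1)$. It thus equals

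$$2H\,(1+O(t^{-\alpha}))+O(1).\tag{18}$$

By Eq. (4),

$$\dot H=\begin{cases}\omega t^{-\alpha}\big(1+O(t^{-\alpha})+O(e^{-u})\big),&u\ge0,\\ O(t^{-\alpha}e^{-|u|}),&u\le0.\end{cases}$$

Time itself changes by a factor $1+O(t^{-\alpha})$ during a turn. Over a full turn, $H$ therefore increases by

$$\big(1+O(t^{-\alpha}+1/H)\big)\,\frac\omega2\int t^{-\alpha}\,dt.\tag{19}$$

*Summation.* If $H_0$ and $T_0$ are large, the first factor in Eq. (19) lies in $[1/2,2]$. Hence $H$ never returns to $H_0$. Let $t_*\le2T^{1/10}$ be the first zero of $u$ after the oscillator has left the center. For $t\ge2t_*$ we get $H\ge c\,t^{1-\alpha}$, so that $1/H=O(t^{-\alpha})$. Summing Eq. (19) gives

$$H=\frac{\omega\,t^{1-\alpha}}{2(1-\alpha)}+O(t^{1-2\alpha}+t_*).$$

For $t\ge T^{1/5}$, the error is $O(t^{1-2\alpha})$. Eq. (18) now gives (a) and the existence of a zero in $[T^{1/5},2T^{1/5}]$. □

**Lemma 5.4.** *Fix $s^*\in\{\pm1\}^N$. Except with probability $1/T+C\,8^NT^{-1/120}$, there is an interval $W\subset[T,2T]$ of length $cT^{19/20}$ on which $s_k^*u_k\ge cT^{19/20}$ for all $k$.*

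**Proof.** Put $K=T^{1/60}$, and write $t=T+\tau T^{19/20}$ with $0\le\tau\le K+1$. Let $\nu_k=19/(40\omega_k)$. By Eq. (5), the $\nu_k$ are independent, lie in $[c,C]$, and have densities bounded by $C$.

Assume the conclusion of Lemma 5.3. In the variable $\tau$, consecutive zeros of $u_k$ are $1/(2\nu_k)+O(KT^{-1/20})$ apart. The accumulated error is $O(K^2T^{-1/20})=O(T^{-1/60})$. So for some phase $\varphi_k$, the sign of $u_k$ is that of $\sin2\pi(\varphi_k+\nu_k\tau)$, except within $O(T^{-1/60})$ of the zeros of this sine.

By Lemma 5.3(b), it suffices to find $\tau\in[0,K]$ at which each $\varphi_k+\nu_k\tau$ is within $1/8$ of $s_k^*/4$, modulo 1. The phases depend on $\nu$, so we need an estimate valid for all phases at once.

On the circle $\mathbb R/\mathbb Z$, let $\psi(a)=\max(0,1-8|a|)$. Its Fourier coefficients are non-negative and sum to 1, and $\widehat\psi(0)=1/8$. For every $\varphi$, the average over $[0,K]$ of

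$$\prod_k\psi(\varphi_k+\nu_k\tau-s_k^*/4)$$

differs from $8^{-N}$ by at most

$$\sum_{j\in\mathbb Z^N\setminus\{0\}}\Big(\prod_k\widehat\psi(j_k)\Big)\min\Big(1,\frac1{K|j\cdot\nu|}\Big).$$

Each $j\cdot\nu$ has density at most $C$, and $\min(1,1/a)\le a^{-1/2}$. The expectation of this sum is therefore at most $CK^{-1/2}$. By Markov's inequality, the sum is less than $8^{-N}$ except with probability $C\,8^NK^{-1/2}$. In that case the product is positive for some $\tau$. □

### 5.4. The memory is rarely undecided

The next lemma is the substitute for a Liapunov function. Indecision expands volume, and the available volume grows only polynomially with time.

**Lemma 5.5.** *With probability at least $1-2/T$, the conclusion of Lemma 5.3 holds and*

$$B:=\int_1^{2T}\sum_ke^{-|x_k|}\,dt\le T^{11/20}.$$

**Proof.** Fix all constants $\kappa_a$ and the initial values of $\ell,\theta,L,u,v,a$, in such a way that the conclusion of Lemma 5.3 holds. These units evolve independently of $(x,b,z)$, which therefore obeys a smooth non-autonomous system with bounded velocities. We bound from below the integral of its divergence over $[1,2T]$.

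The terms $\partial g_k/\partial x_k$ contribute at least $cT^{-1/10}B$.

The terms $\partial\dot b_P/\partial b_P$ and $\partial\dot z_k/\partial z_k$ consist of at most $M$ derivatives of gates with exponent $3/5$. By Eq. (13), they contribute at least $-MT^{2/5}$.

It remains to treat the pushes. Drop the index $k$ and consider $\Pi^+$; the case of $\Pi^-$ is symmetric. We have

$$\Big|\frac{\partial\Pi^+}{\partial x}\Big|\le\min\big(\Pi^+,\,Ce^{-|x-\theta|}\big).$$

Times before $2T^{1/5}$ contribute at most $2T^{1/5}$ to the integral of this quantity. Later times with $x\notin(\theta/2,2\theta)$ contribute $O(1)$, by Eq. (15). The remaining times are covered by $O(T^{1/20})$ half-turns of $u$.

On a half-turn with $u<0$, Lemma 5.3(b) gives $\int\Pi^+\le C\int e^{-|u|}=O(1)$.

On a half-turn with $u>0$, we have $\int\Pi^-=O(1)$ for the same reason. Put $Y=x-\theta/2$. When $Y>0$, Eq. (14) gives $g\ge0$, and hence

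$$\Pi^+\le\dot Y+\Pi^-+\dot\theta/2.$$

Integrate this over the times in the half-turn at which $0<Y<2\theta(2T)$; these include all the remaining times. The integral of $\dot Y$ is the net change of $Y$ truncated to this range, so it is at most $2\theta(2T)$. The half-turn therefore contributes $O(T^{1/20})$.

Altogether, the pushes contribute at least $-MT^{1/5}$. By Liouville's formula, the Jacobian determinant $J$ of the flow from time 1 to time $2T$ satisfies

$$\log J\ge cT^{-1/10}B-MT^{2/5}.$$

If $B>T^{11/20}$, then $\log J\ge cT^{9/20}$. The flow is injective and maps the initial box into a set of volume at most $(MT)^M\le e^M$. So the initial values of $(x,b,z)$ with $B>T^{11/20}$ have volume at most $\exp(M-cT^{9/20})$. Rule (F) completes the proof. □

### 5.5. Reaching and keeping the optimum

**Proof of Theorem 4.2.** Fix a maximizer $s^*$ of $f$, and assume the conclusions of Lemmas 5.3–5.5. Taken over all components, the probability of failure is at most $n(3/T+C\,8^NT^{-1/120})\le T^{-1/200}$.

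*Step 1: the memory becomes optimal.* On the interval $W$ of Lemma 5.4, the pushes against $s^*$ are exponentially small. By Eq. (14), once $s_k^*x_k\ge C_0$, this inequality persists until the end of $W$.

Divide $W$ into $N+1$ equal parts. In the interior of one of them, say $W'$, no $s_k^*x_k$ reaches $C_0$ for the first time. Put $s_k=s_k^*$ if $s_k^*x_k\ge C_0$ throughout $W'$. Otherwise put $s_k=-s_k^*$; in this case $s_k^*x_k\le C_0$ throughout $W'$. In both cases $\min(1,e^{-s_kx_k})\le Ce^{-|x_k|}$ on $W'$, so

$$\int_{W'}\big(D(x,s)+D(u,s^*)\big)\le CB+1\le T^{3/5}.$$

Since $|W'|\ge cT^{19/20}/N$, Lemma 5.2 applies with $s'=s^*$ at every time in the second half of $W'$.

Suppose that $s$ does not maximize $f$, and choose $k$ with $s_k\ne s_k^*$. By Lemma 5.2(a), all three inputs of the gate pushing $x_k$ toward $s_k^*$ are non-negative on that half. Its output is thus at least $c$, while the other terms of Eq. (11) are $O(T^{-1/10})$. So $s_k^*x_k$ increases by at least $cT^{19/20}/N$, contrary to Eq. (15). Hence $s$ maximizes $f$.

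*Step 2: the memory becomes firm.* By Lemma 5.2(b), all pushes are at most $t^{-2}$ on the second half of $W'$. For each $k$ we have $s_kx_k\ge-C_0$ there, and the total time with $|x_k|\le C_0$ is at most $e^{C_0}B$. So $s_kx_k$ exceeds $C_0$ within a time $CT^{11/20}$. By Eq. (14), it then increases at a rate of at least $cT^{-1/10}$.

Let $t_1\le2T$ be the end of $W'$. Throughout the last quarter of $W'$,

$$s_kx_k\ge cT^{17/20}/N\ge2t_1^{4/5}.$$

*Step 3: the memory is never lost.* We claim that $s_kx_k(t)>t^{4/5}$ for all $k$ and all $t\ge t_1$. Suppose that this first fails at time $t_2$.

Call $t\in[t_1,t_2]$ *quiet* if no $u_j$ vanishes in $[t-t^{3/4},t]$. At a quiet time, let $s'$ be the vector of signs of $u$. By Lemma 5.3(b), the mismatch integral in Lemma 5.2 is $O(N)$. Since $f(s')\le f(s)$, all pushes are at most $t^{-2}$.

A zero at time $t$ spoils an interval of length at most $2t^{3/4}$. The zeros of each oscillator are at least $c\,t^{19/20}$ apart. Hence the times that are not quiet have total length at most

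$$CN\Big(t_2^{3/4}+\int_{t_1}^{t_2}t^{-1/5}\,dt\Big).$$

The pushes never exceed 1. With Eq. (14), this gives for every $k$

$$\begin{aligned}s_kx_k(t_2)&\ge2t_1^{4/5}+\int_{t_1}^{t_2}\big(c\,t^{-1/10}-CNt^{-1/5}\big)\,dt-CNt_2^{3/4}-1\\&\ge2t_2^{4/5}-CNt_2^{3/4}-1\;>\;t_2^{4/5}.\end{aligned}$$

This contradiction proves the claim.

*Step 4: the visible objects follow.* The vector $s$ encodes an optimal labeling $(\lambda_i)$. By Eq. (12), for $t\ge2T$ the support of $\lambda_i$ exceeds that of every other label by at least 1. Before that time, the supports in Eq. (12) are bounded by $C$. Eq. (3) therefore gives

$$\log\frac{p_i(\lambda_i)}{p_i(\mu)}\ge t-CT\qquad(\mu\ne\lambda_i,\ t\ge2T).$$

After enlarging $C$, we obtain $p_i(\lambda_i)\ge1-e^{-t/2}$ for all $t\ge CT$. □

## 6. Conclusions

Convergence to inferior local maxima is not inherent in deterministic relaxation labeling. With hidden objects and one fixed local rule for asymmetric compatibilities, the standard continuous-time model brings the original objects to an optimal unambiguous labeling from almost every start. The exceptional set cannot be removed. A complete extension must also lack strictly consistent labelings on some problems, which is impossible for symmetric networks without self-compatibilities and ties.

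The result has definite limits. The time bound is exponential with large constants, and we make no claim of practical efficiency. The gates rely on the conservation laws (5), which require exact linear relations among the coefficients. The proof therefore does not cover perturbed coefficients, the normalized model of Ref. [4], or the discrete scheme of Ref. [1]. It remains open whether complete extensions exist in those settings, and whether ties or self-compatibilities could make a symmetric extension complete.
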